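\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Prob}{\boldsymbol{P}}

\begin{document}
\title{A Fifth-Root Law for Peak Age of Information in Priority Queueing Systems with Load Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a non-preemptive server shared by $k$ Poisson sources with source-dependent service times and total load $\rho<1$. Xu and Gautam analyzed the Peak Age of Information (PAoI) of this system under static priorities, with buffers of size one or infinity. We determine how far the PAoI averaged across sources can be from its minimum over all policies, including those that drop packets or idle. With the best priority order and the best of their buffer settings, the worst-case ratio is $\Theta(\min\{k^{1/5},1/(1-\rho)\})$. The upper bound holds for all service distributions with finite means, and is achieved with buffers of size one and an explicit order. The lower bound uses exponential service and also holds for work-conserving dynamic priorities. For buffers of size one, the worst-case ratio over all $\rho<1$ grows as $k^{1/4}$ if sources are ordered by increasing arrival rate. Up to logarithmic factors, it grows as $k^{1/3}$ if they are ordered by increasing traffic intensity, as Xu and Gautam recommend, and as $k^{1/2}$ for an arbitrary order.
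\end{abstract}

\section{Introduction}

When many sensors report to one processor, each delays the updates of the others. The resulting staleness is measured by the Age of Information (AoI) \cite{kaul}. The age of a source at time $t$ is $t$ minus the generation time of its freshest processed packet. The age grows at unit rate and drops when a fresher packet completes service. Its value just before a drop is called a peak. The mean peak of source $i$ is its Peak Age of Information (PAoI) \cite{costa}, written $\E[A_i]$.

Xu and Gautam \cite{xg} study $k$ Poisson sources that share a non-preemptive server under static priorities. In their system M/G/1/1+$\sum1^{*}$, each source has a buffer of size one, and a new arrival replaces the waiting packet. They also treat infinite buffers, served First Come First Serve (FCFS) or Last Come First Serve (LCFS) within each source. They then ask which buffer setting and priority order give a small average PAoI, $\frac1k\sum_i\E[A_i]$. For FCFS they prove that it is best to order the sources by increasing traffic intensity \cite[Theorem 5]{xg}. On intuitive and numerical grounds they state that this carries over to buffers of size one. They leave dynamic priorities for future work.

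In this paper we ask how much these designs can lose against the best possible policy for the same sources. We call the quotient of the two average PAoI values the \emph{ratio} of a design. Unless stated otherwise, the total load satisfies $\rho<1$, which is the range in which all the settings of \cite{xg} are stable. For buffers of size one, the formulas in \cite{xg} easily bound the ratio by $3/(1-\rho)$. This bound diverges in heavy traffic, and our objective is to find what happens there. Our contributions are as follows.
\begin{enumerate}
\item The best of the designs in \cite{xg} has worst-case ratio $\Theta(\min\{k^{1/5},1/(1-\rho)\})$ (Theorem \ref{thm:main}). The upper bound needs only finite mean service times. It is achieved with buffers of size one and a cyclic rotation of the order by increasing arrival rate.
\item The lower bound holds for every work-conserving dynamic priority rule that does not see service times in advance, in each of these buffer settings. Such rules therefore cannot improve the worst-case order of growth.
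\item For buffers of size one, we find the worst-case exponents of three other ways to choose the order (Table \ref{tab}). With exponential service at unequal rates, ordering by traffic intensity can be worse than the best static order by a factor $k^{1/6-o(1)}$ (Corollary \ref{cor:gap}).
\item For buffers of size one and every static order, $\E[A_i]\le18/\sqrt{\lambda_i\lambda_{\min}}$, where $\lambda_i$ is the arrival rate of source $i$ and $\lambda_{\min}$ is the smallest rate (Theorem \ref{thm:any}). The bound does not involve $k$, the service distributions, or the distance of $\rho$ from one.
\end{enumerate}

\begin{table}[h]
\caption{Worst-case ratio over $\rho<1$ with buffers of size one}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Priority order & Lower bound & Upper bound\\
\hline
Arbitrary & $\Omega(k^{1/2}/\ln^{2}k)$ & $18k^{1/2}$\\
Increasing intensity & $\Omega(k^{1/3}/\ln^{4/3}k)$ & $18k^{1/3}$\\
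Increasing arrival rate & $k^{1/4}/324$ & $34k^{1/4}$\\
Best & $k^{1/5}/216$ & $162k^{1/5}$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:one} proves the upper and lower bounds for buffers of size one. Section \ref{sec:inf} extends the main lower bound to infinite buffers, and Section \ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

Kaul et al.\ \cite{kaul} analyzed AoI in single-source queues, and Costa et al.\ \cite{costa} studied PAoI with packet management. Huang and Modiano \cite{hm} derived the PAoI of multi-class M/G/1 and M/G/1/1 queues. Their bufferless queue is within a constant factor of optimal when $\rho<1$, and it is the benchmark in our lower bounds. Age under priorities was studied by Kaul and Yates \cite{ky}, Najm et al.\ \cite{najm} and Maatouk et al.\ \cite{maatouk}.

The closest work is \cite{xg}. We take from it the model, the objective, and the decomposition of PAoI by buffer status. Its analysis of size-one buffers, partly based on Takenaka \cite{takenaka}, uses Markov chains whose size is exponential in $k$. The same is true of the later exact analyses of Gamgam and Akar \cite{ga}, for two dynamic rules, and of Karasakal et al.\ \cite{klu}, for static priorities with time-varying rates. These methods evaluate a given instance. We know of no earlier bound on the ratio that depends on $k$ alone.

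Performance guarantees are known for other policies and objectives. Kadota and Modiano \cite{km} obtained constant-factor guarantees for average AoI in slotted time. Saurav and Vaze \cite{sv} bounded the competitive ratio for average AoI of a randomized policy that may discard packets. Maatouk et al.\ \cite{lex} proved lexicographic optimality of a preemptive priority policy under exponential service and synchronized arrivals within each class. These results do not cover the non-preemptive static priorities of \cite{xg}.

A queue with one buffer per source resembles the machine repair model. With one repairman and $n$ identical machines at critical load, the idle probability is an Erlang loss probability of order $n^{-1/2}$ \cite{jagerman}. Our first example uses this effect. In the exponential repair model, giving priority to small failure rates maximizes the probability that all machines work \cite{kd}, which makes ordering by arrival rate a natural candidate here. Our tools are the rate conservation law \cite{miyazawa}, PASTA \cite{wolff}, and the busy period transform \cite{cmm}.

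\section{Queues with Buffer Size One}\label{sec:one}

Source $i$ generates packets by a Poisson process of rate $\lambda_i>0$. Its service times $P_i$ are i.i.d.\ and positive, with finite mean $1/\mu_i$ and Laplace--Stieltjes transform $\psi_i$. All arrival processes and service times are independent. We write
\[
\tau_i=\frac1{\lambda_i},\qquad \rho_i=\frac{\lambda_i}{\mu_i},\qquad M=\sum_{i=1}^k\tau_i,
\]
and $\tau_{\max}=\max_i\tau_i$. The load of a set $S$ of sources is $\rho(S)=\sum_{j\in S}\rho_j$, and the total load is $\rho<1$. The system starts empty with all ages zero.

A \emph{policy} may store, drop, reorder or preempt packets, and may idle. A policy need not have a steady state, so we define $\E[A_i]$ as the expected upper limit, as $N\to\infty$, of the average of the first $N$ peaks. This limit is taken to be infinite if there are only finitely many peaks. For the regenerative systems in \cite{xg,hm}, this is the usual PAoI. Let $J=\sum_i\E[A_i]$, and let $J^*$ be the infimum of $J$ over all policies. The ratio of a design is $J/J^*$.

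\begin{lem}\label{lem:bench}
(a) If source $i$ almost surely has at most $(f+o(1))t$ peaks in $[0,t]$, then $\E[A_i]\ge1/f$.

(b) $M\le J^*\le3M$.
\end{lem}
\begin{IEEEproof}
Each peak is at least the time since the previous one. So the first $N$ peaks sum to at least the time of the $N$th, which gives (a). Each peak needs its own packet, so (a) with $f=\lambda_i$ gives $J^*\ge M$. The bufferless policy, which drops every packet that finds the server busy, has
\begin{equation}\label{eq:hm}
\E[A_i]=\frac1{\mu_i}+\frac{1+\rho}{\lambda_i}
\end{equation}
at every load \cite[Proposition 3]{hm}. For $\rho<1$ this is at most $3\tau_i$.
\end{IEEEproof}

Now consider M/G/1/1+$\sum1^{*}$ with a static order. Its workload is dominated by that of a stable M/G/1 queue, so it has a stationary regenerative version. Let $B_i$ indicate that buffer $i$ is full, let $p_i=\E[B_i]$, and let $\pi$ be the probability that the server is idle. The throughput of source $i$ is $f_i=\lambda_i(1-p_i)$.

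By \cite[Equations (2), (3) and Lemma 1]{xg}, $\E[A_i]=1/\mu_i+1/f_i+\E[G_i]$, where the mean wait $\E[G_i]$ of a served packet is at most $\tau_i$. Since $1/\mu_i\le\tau_i$, we have
\begin{equation}\label{eq:paoi}
\E[A_i]\le2\tau_i+\frac1{f_i}.
\end{equation}
The server is busy for a fraction $\sum_jf_j/\mu_j$ of the time, so
\begin{equation}\label{eq:idle}
\pi=1-\rho+\sum_j\rho_jp_j.
\end{equation}
All buffers are empty when the server is idle. Hence $f_i\ge\lambda_i\pi$, and
\begin{equation}\label{eq:easy}
\E[A_i]\le\Big(2+\frac1\pi\Big)\tau_i\le\frac{3\tau_i}{1-\rho}.
\end{equation}
The ratio can therefore be large only if $\pi$ is small. The next subsection shows that a small $\pi$ places strong restrictions on the sources.

\subsection{Workload Analysis for M/G/1/1+$\sum1^{*}$ Type Queues}

We draw a service time when a packet finds its buffer empty, and let a replacing packet inherit it. The server does not inspect service times, so this convention does not change the law of the system. Given $B_1,\dots,B_k$, the service times of the waiting packets are independent and have their original distributions.

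Let $H_i$ be the set of sources with higher priority than $i$. A \emph{prefix} is an initial segment of the priority list, possibly empty or complete. For a prefix $U$, let $V_U$ be the remaining time of the current service plus the work waiting in the buffers of $U$. For $\theta>0$, define
\begin{gather*}
a_j(\theta)=\frac{\lambda_j(1-\psi_j(\theta))}{\theta},\qquad g_U(\theta)=\E[e^{-\theta V_U}],\\
D_U(\theta)=1-\sum_{j\in U}a_j(\theta).
\end{gather*}
We omit the subscript $U$ when it contains all sources, and the argument $\theta$ when it is clear.

Since $a_j(\theta)=\lambda_j\int_0^\infty e^{-\theta x}\Prob(P_j>x)dx$, the function $a_j$ is decreasing and convex with $a_j(0)=\rho_j$. Thus $1-\rho(U)\le D_U\le1$. Also, $D$ is increasing and concave with $D(0)=1-\rho>0$, so
\begin{equation}\label{eq:concave}
D(c\theta)\le cD(\theta)\qquad\text{for }c\ge1.
\end{equation}

\begin{lem}\label{lem:balance}
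For every prefix $U$ and every $\theta>0$,
\begin{equation}\label{eq:prefix}
1-g_U(\theta)\le\frac{D(\theta)-D(0)}{D_U(\theta)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:full}
D(\theta)g(\theta)=1-\rho+\sum_j\E\big[B_j(\rho_j-a_je^{-\theta V})\big].
\end{equation}
In particular, $D(\theta)g(\theta)$ is nondecreasing in $\theta$ and at most $\pi$.
\end{lem}
\begin{IEEEproof}
The process $Z=e^{-\theta V_U}$ is bounded and stationary, so its mean rates of increase and decrease agree \cite{miyazawa}. It equals one while the server is idle, and otherwise grows at rate $\theta Z$. Its mean rate of increase is therefore $\theta(g_U-\pi)$.

There are two kinds of downward jumps. An arrival from $j\in U$ that finds its buffer empty multiplies $Z$ by $e^{-\theta P_j}$. By PASTA, these jumps contribute $\lambda_j(1-\psi_j)\E[(1-B_j)Z]$. A packet from $j\notin U$ starts service only when $Z$ has reached one, and moves $Z$ to $e^{-\theta P_j}$. These jumps contribute $f_j(1-\psi_j)$. Dividing by $\theta$ and rearranging gives
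\[
D_Ug_U=\pi-\sum_{j\in U}a_j\E[B_jZ]+\sum_{j\notin U}a_j(1-p_j).
\]
When $U$ contains all sources, this and (\ref{eq:idle}) give (\ref{eq:full}) and the last assertion. For general $U$, we use $\E[B_jZ]\le p_j$, $a_j\le\rho_j$ and (\ref{eq:idle}) to get
\[
D_Ug_U\ge1-\rho+\sum_{j\notin U}a_j=D(0)+D_U-D.
\]
This is (\ref{eq:prefix}).
\end{IEEEproof}

We next convert workload transforms into throughput.

\begin{lem}\label{lem:thr}
If $U\supseteq H_i$ is a prefix and $\theta D_U(\theta)\le\lambda_i$, then $f_i\ge\theta D_U(\theta)g_U(\theta)$.
\end{lem}
\begin{IEEEproof}
Write $H=H_i$, and call $t$ an \emph{opportunity} if $V_H(t^-)=0$. In the stationary system, let $T$ be the time from $0$ to the first opportunity in $[0,\infty)$. Only packets from $H$ start service in $(0,T)$, so $T$ is unaffected by the content of buffer $i$ and by later arrivals from $i$. A packet from $i$ arriving at time $0$ is served exactly when no further packet from $i$ arrives before $T$. By PASTA,
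\[
f_i=\Phi(\lambda_i),\qquad\text{where }\Phi(s)=s\E[e^{-sT}].
\]

We claim that $\Phi$ is nondecreasing. Let $F$ be the distribution function of $T$. By stationarity, $F(x+h)-F(x)$ is the probability that $(0,h]$ contains an opportunity and $[-x,0]$ does not. This is nonincreasing in $x\ge0$, so $F$ is concave on $[0,\infty)$ and $F(x)/x$ is nonincreasing. The claim follows from $\Phi(s)=\int_0^\infty e^{-y}sF(y/s)dy$.

Until time $T$, the process $V_H$ falls at unit rate and jumps only at some of the arrivals from $H$. So $T$ is at most the emptying time of an M/G/1 queue that starts with work $V_H(0)$ and accepts all arrivals from $H$. Given initial work $v$, that emptying time has transform $e^{-\vartheta v}$ at $s$, where $\vartheta>0$ solves $\vartheta D_H(\vartheta)=s$ \cite{cmm}.

Take $s=\theta D_U(\theta)$. Since $D_U\le D_H$, we have $\vartheta\le\theta$. Since also $V_H\le V_U$, we conclude that $f_i\ge\Phi(s)\ge sg_H(\vartheta)\ge sg_U(\theta)$.
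\end{IEEEproof}

For $\tau>0$, let $\theta(\tau)$ be the unique positive root of $\theta D(\theta)=1/\tau$, and let $\delta(\tau)=D(\theta(\tau))$. Thus
\begin{equation}\label{eq:scale}
\theta(\tau)\,\delta(\tau)=1/\tau.
\end{equation}
The function $\delta$ is continuous and nonincreasing, and tends to $1-\rho$ as $\tau\to\infty$. It does not depend on the priority order. The next lemma is the main estimate of the paper.

\begin{lem}\label{lem:key}
Let $U$ be a prefix, and let $\varepsilon=1-\rho(U)$. Suppose that $\tau_j\le\tau$ for all $j\notin U$, and that $\pi<\varepsilon/16$. Then $\delta(\tau)\le4\pi$, and every source $i$ satisfies
\begin{equation}\label{eq:key}
1/f_i\le4\max\{\tau_i,\sqrt{\tau_i\tau}\}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\theta=\theta(\tau)$ and $\delta=\delta(\tau)$. We first show that
\begin{equation}\label{eq:impl}
\delta\le\varepsilon/4\quad\Longrightarrow\quad g(\theta)\ge1/4.
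\end{equation}
Let $Q=V-V_U$ be the work waiting outside $U$, and let
\[
Y=\E[e^{-\theta Q}\mid B_1,\dots,B_k]=\prod_{j\notin U}\psi_j(\theta)^{B_j}.
\]
For $j\notin U$, (\ref{eq:scale}) gives $\lambda_j\ge\theta\delta$, so $a_j\ge\delta(1-\psi_j)$. All terms in (\ref{eq:full}) are nonnegative. Using $\rho_j\ge a_j$ and $V\ge Q$, we obtain
\begin{align*}
\delta g&\ge\sum_{j\notin U}a_j\E[B_j(1-e^{-\theta Q})]\\
&\ge\delta\,\E\Big[(1-Y)\sum_{j\notin U}B_j(1-\psi_j)\Big]\\
&\ge\delta\,\E[(1-Y)^2].
\end{align*}
The last step uses $1-\prod_j x_j\le\sum_j(1-x_j)$ for $x_j\in[0,1]$. Hence $\E[1-e^{-\theta Q}]=\E[1-Y]\le\sqrt g$. Together with (\ref{eq:prefix}), this gives
\[
1-g\le(1-g_U)+\E[1-e^{-\theta Q}]\le\delta/\varepsilon+\sqrt g.
\]
If $\delta\le\varepsilon/4$, then $g+\sqrt g\ge3/4$, which proves (\ref{eq:impl}).

Suppose that $\delta>\varepsilon/4$. Since $1-\rho\le\pi<\varepsilon/16$, some $\tau'>\tau$ has $\delta(\tau')=\varepsilon/4$. The implication (\ref{eq:impl}) also holds at $\tau'$, and then $\pi\ge Dg$ gives $\pi\ge\varepsilon/16$, a contradiction. Thus $\delta\le\varepsilon/4$. It follows that $g(\theta)\ge1/4$ and $\pi\ge\delta/4$.

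Finally, let $\theta_i=\theta(\tau_i)$. Lemma \ref{lem:thr} with the complete prefix gives
\[
f_i\ge\theta_iD(\theta_i)g(\theta_i)=\lambda_ig(\theta_i).
\]
If $\tau_i\ge\tau$, then $\theta_i\le\theta$, and so $f_i\ge\lambda_i/4$. If $\tau_i<\tau$, then $\theta_i>\theta$, and the monotonicity of $Dg$ gives $f_i\ge\theta_i\delta/4$. In this case (\ref{eq:concave}) and (\ref{eq:scale}) give $\lambda_i\le\theta_i^2\delta/\theta=(\theta_i\delta)^2\tau$. Hence $f_i\ge1/(4\sqrt{\tau_i\tau})$.
\end{IEEEproof}

For sources near the top of the list we have another bound.

\begin{lem}\label{lem:top}
If $\rho(H_i)\le1/2$ and $\delta=\delta(\tau)\le1/4$, then $1/f_i\le4\tau_i+16\delta^2\tau$.
\end{lem}
\begin{IEEEproof}
Let $\theta'=\min\{\lambda_i,\theta(\tau)/(4\delta)\}$. Then $\theta'D_{H_i}(\theta')\le\lambda_i$, and $D(\theta')\le1/4$ by (\ref{eq:concave}). Lemma \ref{lem:thr} and (\ref{eq:prefix}) give
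\[
f_i\ge\theta'\big(D_{H_i}(\theta')-D(\theta')\big)\ge\theta'/4.
\]
By (\ref{eq:scale}), $1/\theta'=\max\{\tau_i,4\delta^2\tau\}$.
\end{IEEEproof}

The last lemma of this subsection shows that if $\delta(\tau)$ is small, then any substantial load from slow sources must be spread over many of them.

\begin{lem}\label{lem:count}
Let $S$ be a set of sources with $\rho(S)\ge c>0$ and $\tau_j\ge\tau$ for all $j\in S$. If $\delta=\delta(\tau)\le c/2$, then
\[
|S|\ge\frac{c^2}{8\delta^2}\qquad\text{and}\qquad\tau\le\frac{8\delta^2M}{c^2}.
\]
\end{lem}
\begin{IEEEproof}
Let $\theta=\theta(\tau)$ and $x_j=1-\psi_j(\theta)$. By Jensen's inequality, $\theta/\mu_j\ge-\ln(1-x_j)\ge x_j+x_j^2/2$. Multiply by $\lambda_j/\theta$. For $j\in S$ we have $\lambda_j\le\theta\delta$, so
\[
\rho_j-a_j\ge\frac{\theta a_j^2}{2\lambda_j}\ge\frac{a_j^2}{2\delta}.
\]
Also, $\sum_{j\in S}(\rho_j-a_j)\le D(\theta)-D(0)\le\delta$. Therefore $\sum_{j\in S}a_j^2\le2\delta^2$ and $\sum_{j\in S}a_j\ge c-\delta\ge c/2$. The Cauchy--Schwarz inequality gives the bound on $|S|$. The bound on $\tau$ follows from $M\ge|S|\tau$.
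\end{IEEEproof}

\subsection{Upper Bounds for M/G/1/1+$\sum1^{*}$ Type Queues}

By Lemma \ref{lem:bench}, an upper bound on $J/M$ is also an upper bound on the ratio. Each proof below uses (\ref{eq:easy}) when $\pi$ is large and Lemma \ref{lem:key} when $\pi$ is small.

\begin{thm}\label{thm:any}
If $\rho<1$, then every static order has $\E[A_i]\le18\sqrt{\tau_i\tau_{\max}}$ for all $i$. Consequently, $J\le18k^{1/2}M$.
\end{thm}
\begin{IEEEproof}
If $\pi\ge1/16$, then (\ref{eq:easy}) gives $\E[A_i]\le18\tau_i$. Otherwise, apply Lemma \ref{lem:key} with $U=\emptyset$ and $\tau=\tau_{\max}$, and use (\ref{eq:paoi}). The bound on $J$ follows from $\tau_{\max}\le M$ and $\sum_i\sqrt{\tau_i}\le\sqrt{kM}$.
\end{IEEEproof}

In particular, if all arrival rates are within a constant factor of each other, then every order has a bounded ratio.

We call the order by increasing $\rho_i$ \emph{lightest first}, and the order by increasing $\lambda_i$ \emph{slowest first}. Ties are broken arbitrarily. Lightest first is the rule recommended in \cite{xg}.

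\begin{thm}\label{thm:light}
If $\rho<1$, then lightest first has $J\le18k^{1/3}M$.
\end{thm}
\begin{IEEEproof}
Let $R=k^{1/3}$. By (\ref{eq:easy}), we may assume that $\pi<1/(16R)$. Lemma \ref{lem:key} with $U=\emptyset$ and $\tau=\tau_{\max}\le M$ gives $\delta(\tau)\le1/(4R)$ and $1/f_i\le4\sqrt{\tau_iM}$. We divide the sources into three groups.

The sources with $\rho_i\le1/(2k)$ form a prefix of load at most $1/2$. By Lemma \ref{lem:top}, each has $1/f_i\le4\tau_i+M/R^2$.

Among the others, those with $p_i\le1/2$ have $1/f_i\le2\tau_i$.

Each remaining source has $\rho_ip_i>1/(4k)$. By (\ref{eq:idle}), there are at most $4\pi k\le R^2/4$ of them. By the Cauchy--Schwarz inequality, their values of $1/f_i$ sum to at most $4\sqrt M\sqrt{R^2M/4}=2RM$.

Adding the groups and using (\ref{eq:paoi}) gives $J\le6M+3RM$.
\end{IEEEproof}

\begin{thm}\label{thm:slow}
If $\rho<1$, then slowest first has $J\le34k^{1/4}M$. It also has $\E[A_i]\le34\sqrt\ell\,\tau_i$ for all $i$, where $\ell$ is the length of the shortest prefix with load at least $1/2$, and $\ell=k$ if there is none.
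\end{thm}
\begin{IEEEproof}
If $\pi\ge1/32$, both claims follow from (\ref{eq:easy}). Assume that $\pi<1/32$, so that $\rho>1/2$. Let $S$ and $U$ be the prefixes of lengths $\ell$ and $\ell-1$, and let $\tau$ be the mean interarrival time of the $\ell$th source in the list. Lemma \ref{lem:key} applies to $U$ with $\varepsilon>1/2$, and gives $\delta(\tau)\le4\pi<1/8$. Lemma \ref{lem:count} then applies to $S$ with $c=1/2$, and gives
\[
\ell\ge\frac1{512\pi^2},\qquad\tau\le512\pi^2M.
\]
The first inequality implies $1/\pi\le32\sqrt\ell$, and (\ref{eq:easy}) proves the second claim.

For the first claim, let $R=k^{1/4}$. By (\ref{eq:easy}), we may assume that $\pi<1/(32R)$, and then $\tau\le M/R^2$. Now (\ref{eq:paoi}) and (\ref{eq:key}) give $J\le6M+4\sqrt{\tau kM}\le6M+4RM$.
\end{IEEEproof}

Under slowest first, the fastest sources wait through the longest busy periods. We improve the bound by moving some of them to the top.

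Let $R=k^{1/5}$, and number the sources so that $\tau_1\le\dots\le\tau_k$. Suppose that $\rho\ge3/4$. For $b=1,\dots,5$, let $\ell_b$ be the least $\ell$ with $\rho_1+\dots+\rho_\ell\ge b/10$, and let $t_b=\tau_{\ell_b}$. Let $\ell_0=1$ and $t_0=M/k$. Since $t_5\le M=R^5t_0$, there is a least $b\in\{0,\dots,4\}$ with
\begin{equation}\label{eq:cut}
t_{b+1}\le Rt_b.
\end{equation}
The \emph{rotated order}, from highest to lowest priority, is
\[
\ell_b-1,\ \ell_b-2,\ \dots,\ 1,\ k,\ k-1,\ \dots,\ \ell_b.
\]
If $\rho<3/4$, we take it to be slowest first. It can be computed from the $\lambda_i$ and $\mu_i$ with one sort.

\begin{thm}\label{thm:rot}
If $\rho<1$, then the rotated order has $J\le162k^{1/5}M$.
\end{thm}
\begin{IEEEproof}
By (\ref{eq:easy}), we may assume that $\pi<1/(160R)$, so that $\rho>3/4$. Let $\tau=t_{b+1}$ and $\delta=\delta(\tau)$.

The sources $\ell_b,\dots,\ell_{b+1}$ are at the bottom of the list. They have $\tau_j\le\tau$ and total load at least $1/10$. The other sources form a prefix $U$ with $1-\rho(U)\ge1/10$. Lemma \ref{lem:key} gives $\delta<1/(40R)$ and $1/f_i\le4\tau_i+4\tau$.

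We have $(k-\ell_b+1)t_b\le M$, both for $b=0$ and for $b\ge1$. So (\ref{eq:cut}) gives
\[
\sum_{i\ge\ell_b}\frac1{f_i}\le4\sum_{i\ge\ell_b}\tau_i+4RM.
\]

The set $S=\{\ell_{b+1},\dots,k\}$ has load at least $\rho-1/2\ge1/4$, and its members have $\tau_j\ge\tau$. Lemma \ref{lem:count} gives $\tau\le128\delta^2M$. The sources $i<\ell_b$ form a prefix of load at most $4/10$. By Lemma \ref{lem:top}, each of them has
\[
\frac1{f_i}\le4\tau_i+2048\,\delta^4M\le4\tau_i+\frac M{R^4}.
\]
There are at most $k=R^5$ such sources. Adding the two groups and using (\ref{eq:paoi}) gives $J\le6M+5RM$.
\end{IEEEproof}

\subsection{Lower Bounds for M/M/1/1+$\sum1^{*}$ Type Queues}

We now allow the priorities to change over time. A \emph{dynamic rule} starts a service whenever the server is free and a packet is waiting, and never preempts. It may choose the source using the whole past, including the ages, and independent randomization. It does not see future arrivals or the duration of any unfinished service. Packets are lost only by replacement. Static orders are special cases.

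Our examples have exponential service and two kinds of sources. There are $n$ \emph{core} sources, with total arrival rate $\Lambda$ and total load $\sigma$ close to one. The other $k-n$ are \emph{side} sources, each with arrival rate $\nu$ and a small load.

\begin{lem}\label{lem:side}
Suppose that, almost surely, the time in $[0,t]$ with no core packet in service is at most $(\eta+o(1))t$. Let $i$ be a side source.

(a) Under any dynamic rule, $\E[A_i]\ge1/(\Lambda+\eta\nu)$.

(b) If all core sources have priority over all side sources, then $\E[A_i]\ge1/(\eta\Lambda+\eta\nu)$.
\end{lem}
\begin{IEEEproof}
By the sample-path form of PASTA \cite{wolff}, at most $(\eta\nu+o(1))t$ arrivals from $i$ find no core packet in service. Of the arrivals from $i$ during one core service, at most one produces a peak. There are at most $(\Lambda+o(1))t$ core services, so Lemma \ref{lem:bench}(a) gives (a).

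For (b), count maximal runs of back-to-back core services instead. Of the arrivals from $i$ during one run, again at most one produces a peak. A run ends only when no core packet is waiting. So each run is preceded by its own core arrival that finds no core packet in service. Hence there are at most $(\eta\Lambda+o(1))t$ runs.
\end{IEEEproof}

\begin{lem}\label{lem:core}
Suppose that each core source has arrival rate $\sigma/n$ and service rate $1$, and that each side source has service rate at least $1$. Then under every dynamic rule, the hypothesis of Lemma \ref{lem:side} holds with $\eta=1-\sigma+n^{-1/2}$.
\end{lem}
\begin{IEEEproof}
Let $X$ be the sum of the mean service times of the packets present, and let $N$ be the number of full core buffers. Then $X\ge N$. The process $X$ rises by $1/\mu_j$ at rate $\lambda_j(1-B_j)$, and falls by $1/\mu_j$ at rate $\mu_j$ while source $j$ is in service. All $\mu_j\ge1$, and $X=0$ when the server is idle. So the drift of $X^2$ is at most
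\[
2X\Big(\sum_j\rho_j(1-B_j)-1\Big)+2\le2-\frac{2\sigma N^2}{n}.
\]
The difference between $X^2$ and its integrated drift is a martingale with bounded jumps and bounded jump rate, so it is $o(t)$ almost surely. Since $X$ is bounded, the time average of $N^2$ is at most $n/\sigma+o(1)$. The time average of $N$ is then at most $\sqrt{n/\sigma}+o(1)$.

The number of core packets present is also bounded. It rises at rate $\sigma(1-N/n)$, and falls at rate one during core services. By the same martingale argument, the fraction of time spent on core services is at least $\sigma-\sqrt{\sigma/n}-o(1)$.
\end{IEEEproof}

Given $k$ and $\rho$, suppose that $R\ge4$, $R^4\le k$, $1-\rho\le1/R$ and $\nu\ge1$. Define the instance $\mathcal I(R,\nu)$ by taking
\[
n=\lceil R^2\rceil,\qquad\sigma=\rho-1/R,
\]
with the core of Lemma \ref{lem:core}. The side sources share the remaining load $1/R$ equally, so their service rates are at least $\nu\ge1$. In this instance $1/2\le\sigma=\Lambda<1$ and $n\le2R^2\le k/2$. By Lemma \ref{lem:core}, we may take $\eta=3/R$. By Lemma \ref{lem:bench},
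\begin{equation}\label{eq:opt}
J^*\le3\Big(\frac{n^2}\sigma+\frac k\nu\Big)\le3\Big(8R^4+\frac k\nu\Big).
\end{equation}

\begin{thm}\label{thm:lower}
For every $k$ and $\rho\in(0,1)$, there is an instance with exponential service in which every dynamic rule with buffers of size one has
\[
\frac J{J^*}\ge\frac1{216}\min\Big\{k^{1/5},\frac1{1-\rho}\Big\}.
\]
\end{thm}
\begin{IEEEproof}
Let $R$ be the minimum above. If $R<4$, the claim follows from $J\ge J^*$. Otherwise, take $\mathcal I(R,R)$. By Lemma \ref{lem:side}(a), each side source has $\E[A_i]\ge1/4$, so $J\ge k/8$. Since $R^4\le k/R$, (\ref{eq:opt}) gives $J^*\le27k/R$.
\end{IEEEproof}

The example explains the exponent. About $R^2$ core sources occupy the server for all but a fraction $1/R$ of the time, and they contribute about $R^4$ to $J^*$. Each side source has PAoI at least a constant, although order $1/R$ is possible. It takes about $R^5$ side sources for this factor $R$ to appear in the total.

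\begin{thm}\label{thm:slowlower}
For every $k$ and $\rho\in(0,1)$, there is an instance with exponential service in which slowest first has $J/J^*\ge\min\{k^{1/4},1/(1-\rho)\}/324$.
\end{thm}
\begin{IEEEproof}
Let $R$ be this minimum. We may again assume that $R\ge4$. In $\mathcal I(R,1)$, slowest first puts the side sources last. By Lemma \ref{lem:side}(b), each has $\E[A_i]\ge R/6$, so $J\ge kR/12$. By (\ref{eq:opt}), $J^*\le27k$.
\end{IEEEproof}

In $\mathcal I(R,1)$, a side source has $\sqrt{\tau_i\tau_{\max}}=\sqrt{n/\sigma}\le2R$. So the bound on $\E[A_i]$ in Theorem \ref{thm:any} is attained up to a constant, with $\tau_{\max}/\tau_i$ arbitrarily large.

For the remaining rows of Table \ref{tab}, we use a core whose low-priority sources are slow and have long service times. These sources rarely lose a packet, which leaves the server even less idle time.

\begin{thm}\label{thm:graded}
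As $k\to\infty$, there are instances with exponential service and $\rho<1$ in which

(a) lightest first has $J/J^*=\Omega(k^{1/3}/\ln^{4/3}k)$;

(b) some static order has $J/J^*=\Omega(k^{1/2}/\ln^2k)$.
\end{thm}
\begin{IEEEproof}
Let $2\le n\le k/2$ and $L=\sum_{r=1}^n1/r$. Give core source $r\in\{1,\dots,n\}$ the parameters
\[
\rho_r=\frac1n-\frac r{n^3},\qquad\frac1{\mu_r}=\frac nr+L.
\]
Then $1/(2n)\le\rho_r\le1/n$ and $1-1/n\le\sigma<1$. It follows that
\[
\lambda_r\le\frac r{n^2},\qquad\Lambda\le\frac1L,\qquad\sum_{r=1}^n\tau_r\le4n^2L,
\]
and $\sum_{r=1}^n\rho_r/\mu_r\le2L$. Whatever $\nu$ is, we can take the service rate of the side sources so large that $\rho<1$, each side source is lighter than every core source, and $w=\sum_{j=1}^k\rho_j/\mu_j\le3L$.

Consider any order that ranks the core sources as $n,n-1,\dots,1$ from highest to lowest priority. Fix $r$, write $H=H_r$, and let $\theta$ solve $\theta D_H(\theta)=\lambda_r$. Then $D_H(\theta)\ge\rho_1+\dots+\rho_r\ge r/(2n)$. For exponential service,
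\[
D(\theta)-D(0)=\sum_j\frac{\rho_j\theta}{\mu_j+\theta}\le w\theta.
\]
Lemma \ref{lem:thr} gives $1-p_r\ge g_H(\theta)$. So by (\ref{eq:prefix}),
\[
p_r\le\frac{w\theta}{D_H(\theta)}=\frac{w\lambda_r}{D_H(\theta)^2}\le\frac{12L}r.
\]
The fraction of time with no core packet in service is $1-\sigma+\sum_{r=1}^n\rho_rp_r$. This is at most $\eta=13L^2/n$.

For (a), note that lightest first ranks the core in this way. Take $n=\lceil(k\ln^2k)^{1/3}\rceil$ and $\nu=1/(\eta L)$. Then $L=\Theta(\ln k)$ and $M\le4n^2L+k\eta L=O(n^2L)$. By Lemma \ref{lem:side}(a), each side source has $\E[A_i]\ge L/2$. Thus $J/M=\Omega(k/n^2)$, and Lemma \ref{lem:bench} gives (a).

For (b), put the side sources last, and take $n=\lceil\sqrt k\rceil$ and $\nu=1/L$. Then $M=O(kL)$. By Lemma \ref{lem:side}(b), each side source has $\E[A_i]\ge L/(2\eta)$. Thus $J/M=\Omega(1/\eta)=\Omega(\sqrt k/\ln^2k)$.
\end{IEEEproof}

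\begin{cor}\label{cor:gap}
There are M/M/1/1+$\sum1^{*}$ instances with $\rho<1$ and unequal service rates in which the average PAoI under lightest first is $\Omega(k^{1/6}/\ln^{5/3}k)$ times that under the best static order.
\end{cor}
\begin{IEEEproof}
Take the instance of Theorem \ref{thm:graded}(a), where lightest first has $J/M=\Omega(k/n^2)$. For large $k$, every core source is slower than every side source. Theorem \ref{thm:slow} then applies with $\ell\le n$, so slowest first has $J/M\le34\sqrt n$. The quotient is $\Omega(k/n^{5/2})$.
\end{IEEEproof}

Thus the optimality of lightest first under FCFS does not extend to buffers of size one with unequal service rates, even up to a constant factor.

\subsection{Discussion of the Assumptions}

\emph{Load below one.} For fixed $\rho>1$, the ratio of every static order can be exponential in $k$. Take $k$ identical sources with exponential service of rate one. Let $q_m$ be the stationary probability that the server is busy and exactly $m$ of the top $k-1$ buffers are full. Flow balance gives
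\[
q_{m+1}=(k-1-m)\frac\rho k\,q_m.
\]
The multiplier is at least $(1+\rho)/2$ when $m+1\le k(\rho-1)/(2\rho)$, so $q_0\le e^{-\Omega(k)}$. After the initial service, the last source can be served only as the next service after a completion that finds the top $k-1$ buffers empty. Its throughput is thus at most $q_0$, and its PAoI is at least $1/q_0$. In contrast, (\ref{eq:hm}) is at most $2k+1$.

\emph{Equal weights.} If the objective is an arbitrary weighted average of the $\E[A_i]$, the exponent for the best order becomes $1/2$. Theorem \ref{thm:slow} bounds the ratio by $34\sqrt k$ for all weights. Conversely, for $k\ge2$, apply Lemma \ref{lem:core} with $n=k-1$ and $\sigma=1-k^{-1/2}$, and put all the weight on one side source with $\nu=\sqrt k$ and load below $k^{-1/2}$. By Lemma \ref{lem:side}(a), its PAoI is at least $1/4$ under every dynamic rule, while (\ref{eq:hm}) is at most $3/\sqrt k$.

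\emph{No admission control.} The growth in $k$ disappears if packets may be turned away. Suppose that each arrival is discarded independently with probability $1/2$ before it reaches its buffer. The load is then below $1/2$, and (\ref{eq:easy}) gives $\E[A_i]\le8\tau_i$ for every static order, where $\tau_i$ refers to the original arrival rate.

\section{Infinite Buffer Size}\label{sec:inf}

Xu and Gautam observed that infinite buffers sometimes give a smaller PAoI than buffers of size one. We now show that they do not avoid the lower bound. Dynamic rules are defined as before, except that no packet is lost and each source is served FCFS or LCFS.

\begin{thm}\label{thm:inf}
In the instance of Theorem \ref{thm:lower}, the same lower bound holds for every dynamic rule with infinite buffers, under FCFS or LCFS.
\end{thm}
\begin{IEEEproof}
As before, we may assume that $R\ge4$. It suffices to show that $\E[A_i]\ge1/4$ for each side source $i$ of $\mathcal I(R,R)$. The workload is that of a stable M/G/1 queue. So almost surely, $(\sigma+o(1))t$ core services are completed by time $t$, and they occupy a time $(\sigma+o(1))t$.

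Under LCFS, the last arrival from $i$ during a core service is served before the earlier ones, which therefore produce no peak. The proof of Lemma \ref{lem:side}(a) applies with $\eta=1-\sigma\le2/R$, and gives $\E[A_i]\ge1/3$.

Under FCFS, every packet produces a peak, which is at least its waiting time. For each core service, add up the times from the arrivals of $i$ during that service to its end. These sums are i.i.d.\ with mean $\nu\E[P^2]/2=\nu$, where $P$ is exponential with mean one. So the $(\nu+o(1))t$ packets from $i$ that arrive by time $t$ wait at least $(\sigma\nu+o(1))t$ in total. Hence $\E[A_i]\ge\sigma\ge1/2$.
\end{IEEEproof}

With infinite buffers there is no upper bound in terms of $k$ alone. Take $k=1$, and let the service time tend to zero in distribution while its mean stays fixed. Then the PAoI under FCFS tends to infinity by \cite[Equation (6)]{xg}. The PAoI under LCFS tends to $1/\mu_1+\tau_1/(1-\rho)$ by \cite[Corollary 8]{xg}. Throughout, $J^*\le3\tau_1$.

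We can now combine the buffer settings.

\begin{thm}\label{thm:main}
Fix $k\ge1$ and $\rho\in(0,1)$. For each instance with $k$ Poisson sources and total load $\rho$, minimize $J/J^*$ over all static orders and over three settings: buffers of size one with replacement, infinite buffers with FCFS, and infinite buffers with LCFS. Let $\mathcal R(k,\rho)$ be the supremum of this minimum over all such instances. Then
\[
\frac1{216}\le\frac{\mathcal R(k,\rho)}{\min\{k^{1/5},1/(1-\rho)\}}\le162.
\]
The same bounds hold if dynamic rules are allowed, or if service times are required to be exponential.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:rot}, inequality (\ref{eq:easy}) and Lemma \ref{lem:bench}. The lower bound follows from Theorems \ref{thm:lower} and \ref{thm:inf}, which use the same instance.
\end{IEEEproof}

Adding the system M/G/1/1+$\sum1$ of \cite{xg}, which keeps the oldest waiting packet, does not change the theorem. The proofs of Lemmas \ref{lem:side} and \ref{lem:core} do not depend on which packet a full buffer keeps.

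\section{Concluding Remarks and Future Work}\label{sec:end}

For Poisson sources with total load below one, we found how far the average PAoI of the priority designs in \cite{xg} can be from optimal. In the worst case, the best of them loses a factor of order $\min\{k^{1/5},1/(1-\rho)\}$, and work-conserving dynamic priorities have the same worst case. With buffers of size one, the rotated order attains this bound, whereas ordering by arrival rate or by traffic intensity does not. We have not optimized the constants, and our lower bounds are informative only for very large $k$ and loads near one.

Three questions remain. The first is to close the logarithmic gaps in the top two rows of Table \ref{tab}. The second is whether, for buffers of size one and $\rho<1$, the best static order is within a constant factor of the best dynamic rule on every instance. We have shown only that their worst cases agree. The third is to find the corresponding exponents for time-average AoI, which is not controlled by throughput alone.

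\end{document}
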